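# Constant Step-Size DSPG: Tight Mean-Square Bounds for Normalized Quadratics over Erasure Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** DSPG is a gradient-free multi-agent algorithm in which each agent perturbs a possibly outdated copy of the entire decision vector. Its constant step-size stability and its rate of convergence were left open when it was introduced. We settle both in the mean-square sense, up to universal constants, when $d$ synchronously updating agents share a positive definite quadratic objective whose Hessian $A\ne I$ has unit diagonal, and every link delivers every packet independently with probability $p$. With the best constant step-size in $(0,1]$, the asymptotic number of iterations needed to halve the worst-case mean-square error is of order
$$\frac1{\lambda_{\min}(A)}\left(d+\frac{\|A\|_F}{\sqrt p}+\frac{\|A\circ A\|^{1/2}}{p}\right),$$
where $\circ$ is the entrywise product. The lower bound holds for each such matrix. The middle term comes from a feedback between perturbation noise and lost packets, and it can exceed the cost of either one alone by a factor of order $d^{1/4}$. For smooth strongly convex objectives under the same normalization, we give a step-size condition for linear convergence to a neighborhood of the minimizer. This condition has the optimal order for large $d$ and $p\le d^{-3/2}$.

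## 1. INTRODUCTION

Consider a network of agents, each in charge of one coordinate of a decision vector. The agents can evaluate an objective but cannot differentiate it, and some of their messages are lost. For this situation Ramaswamy [1] proposed DSPG, a decentralized form of Spall's simultaneous perturbation method [2]. Each agent stores the last value received from every other agent. It perturbs the stored vector with random signs, and uses two function values to update its own coordinate.

The analysis in [1] uses diminishing step-sizes and assumes that the iterates are bounded. In its experiments, on quadratics over independent erasure links, constant step-sizes were sometimes unstable. The paper ends by asking about this instability and about the rate of convergence. We show how large the step-size can be, and how fast the algorithm can converge, in that channel model with a common objective.

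### 1.1 Perturbation Noise and Outdated Information

Redder, Ramaswamy and Karl [3] have since proved stability under unbounded delays for diminishing step-sizes. For constant step-sizes without delays, Song et al. [4] found the exact mean-square threshold of centralized two-point methods on quadratics. It is of order $1/\operatorname{tr}A$.

For delayed gradients, the standard cost is linear in the delay. Arjevani, Shamir and Srebro [5] showed that this is tight for a fixed delay. Stich, Mohtashami and Jaggi [6] obtained the step-size $1/(10L(M+\tau))$ for smoothness $L$, relative noise variance $M$ and delay bound $\tau$. The asynchronous zeroth-order analysis in [7] also uses a step-size that decreases linearly with the delay. For shared-memory coordinate descent with bounded delays, sharper conditions involve the Euclidean norms of the rows of the Hessian [8]. These are the closest relatives of our term $\|A\circ A\|^{1/2}$.

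We borrow two ideas. Geometric delays act as momentum in expectation, as observed by Mitliagkas et al. [9]. An erasure link can be treated as its mean plus a multiplicative white noise, as in Elia [10]. The latter approach gives exact stability tests through the spectral radius of a matrix indexed by the noise sources, of which DSPG has order $d^2$. We are not aware of an earlier explicit threshold or rate for DSPG.

### 1.2 Our Contributions

For the quadratics described in the abstract, we define an explicit number $\Lambda$. *DSPG converges linearly when $\Lambda$ is below a universal constant. When $\Lambda$ is above another universal constant, its mean-square error grows exponentially from every non-optimal starting point* (Theorem 1). Optimizing the step-size gives the formula in the abstract (Theorem 2).

Over this class, with $\lambda_{\min}(A)$ of order one, the worst iteration count is of order $d/\sqrt p+\sqrt d/p$. Adding the trace term of [4] to a linear delay cost $L/p$ would suggest $d/p$. The true dependence on the mean delay is therefore a square root throughout $p\ge1/d$.

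Theorem 3 gives a sufficient condition for non-quadratic objectives. Our lower bounds concern second moments, and we do not claim almost sure divergence.

## 2. THE PROBLEM SETUP

There are $d\ge2$ agents with a common objective $F:\mathbb R^d\to\mathbb R$. We translate $F$ so that its minimizer is $0$ and $F(0)=0$. Fix a step-size $\gamma\in(0,1]$, a sensitivity parameter $c>0$ and a success probability $p\in(0,1]$. Put $q=1-p$.

Agent-$i$ owns $x_n(i)$ and stores a vector $y_n^i$. The starting point $x_0$ is deterministic, and $y^i_{-1}=x_0$. At each time $n\ge0$ we set $y_n^i(i)=x_n(i)$ and
$$y_n^i(j)=y_{n-1}^i(j)+\psi_n^i(j)\big(x_n(j)-y_{n-1}^i(j)\big),\qquad j\ne i.\tag{1}$$
Every agent then updates:
$$x_{n+1}(i)=x_n(i)-\gamma\hat g_n(i),\qquad \hat g_n(i)=\frac{F(y_n^i+c\Delta_n^i)-F(y_n^i-c\Delta_n^i)}{2c\,\Delta_n^i(i)}.\tag{2}$$
Here $\psi_n^i(j)\in\{0,1\}$ has mean $p$, the vector $\Delta_n^i$ is uniform on $\{-1,1\}^d$, and all these variables are independent. This is Algorithm 1 of [1] over the channels used in its experiments. The delays have geometric tails, so they satisfy the moment assumption of [1].

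We measure the speed of convergence by
$$\mathcal R(\gamma)=1-\sup_{x_0}\ \limsup_{n\to\infty}\big(\mathbb E\|x_n\|^2\big)^{1/n}.$$

**Notation.** We write $X\lesssim Y$ if $X\le CY$ for a universal constant $C$, and $X\asymp Y$ if this holds in both directions. The standard basis vectors are $\mathbf e_i$, and $\mathbf 1$ is the all-ones vector. Given a weight $\omega>0$ and a horizon $T\le\infty$, we put, for a random sequence $u$,
$$[u]=\sum_{n=0}^T\omega^{2n}\,\mathbb E\|u_n\|^2 .$$

## 3. DSPG: A REFORMULATION

We compare the stored vectors with a moving average of the iterates. Let $m_{-1}=x_0$ and
$$z_n=x_n-m_{n-1},\qquad m_n=m_{n-1}+pz_n .$$
Then $z_0=0$, $x_n=m_n+qz_n$ and $z_{n+1}=qz_n-\gamma\hat g_n$. Put $\zeta_n^i(j)=y_n^i(j)-m_n(j)$ for $j\neq i$, and $\zeta_n^i(i)=0$. Thus
$$y_n^i=m_n+\zeta_n^i+qz_n(i)\mathbf e_i.\tag{3}$$
For $j\ne i$, equation (1) becomes
$$\zeta_n^i(j)=q\zeta_{n-1}^i(j)+\eta_n^i(j),\qquad \eta_n^i(j)=(\psi_n^i(j)-p)\big(z_n(j)-\zeta_{n-1}^i(j)\big).\tag{4}$$

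Let $\bar g_n$ be the conditional mean of $\hat g_n$ given the erasures up to time $n$ and the perturbations before time $n$. Put $\xi_n=\hat g_n-\bar g_n$.

*The variables $\eta_n^i(j)$ and $\xi_n(i)$ have mean zero and are pairwise uncorrelated.* To see this, reveal the $\psi_n^i(j)$ and the $\Delta_n^i$ one at a time in chronological order, with the erasures first at each time. Each listed variable is a martingale difference for its own step. By (4), the $\zeta_n^i(j)$ belonging to different links are also uncorrelated.

### 3.1 Bounding the Errors due to Erasures

The following estimates hold for every objective.

**Proposition 1.** *Let $j\ne i$.*

*(i) If $\omega^2\le1+p/4$, then $[\zeta^i(j)]\le12q[z(j)]$ and $[\eta^i(j)]\le32pq[z(j)]$.*

*(ii) If $q\le\omega^2\le1$, $T=\infty$ and $[z(j)]<\infty$, then $[\zeta^i(j)]\ge q[z(j)]/12$ and $[\eta^i(j)]\ge pq[z(j)]/4$.*

*Proof.* We drop the indices $i,j$ and put $e_n=z_n-\zeta_{n-1}$, so that $\mathbb E\eta_n^2=pq\,\mathbb Ee_n^2$.

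(i) It suffices to treat $T<\infty$. Since $e_n^2\le3z_n^2+\frac32\zeta_{n-1}^2$,
$$\mathbb E\zeta_n^2=q^2\mathbb E\zeta_{n-1}^2+pq\,\mathbb Ee_n^2\le(1-p/2)\mathbb E\zeta_{n-1}^2+3pq\,\mathbb Ez_n^2 .$$
Summing with weights gives $[\zeta]\le(1-p/4)[\zeta]+3pq[z]$, which is the first claim. The second follows from $[e]\le2[z]+2\omega^2[\zeta]$.

(ii) By (4), $[\zeta]=pq[e]/(1-q^2\omega^2)$, and the denominator lies in $[p,3p]$. Hence $q[e]/3\le[\zeta]\le[e]$. Also $[z]\le2[e]+2[\zeta]\le4[e]$. Both claims follow. ∎

## 4. ANALYZING CONSTANT STEP-SIZE DSPG

### 4.1 Assumptions

In this section and the next we assume the following.

**(A1)** $F(x)=\frac12x^TAx$, where $A$ is symmetric and positive definite.

**(A2)** $A_{ii}=1$ for all $i$, and $A\ne I$.

The unit diagonal is the usual Jacobi normalization. A general Hessian $A'$ reduces to it when agent-$i$ uses the step-size $\gamma/A'_{ii}$ and coordinate $j$ has sensitivity $c/\sqrt{A'_{jj}}$.

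The extreme eigenvalues of $A$ satisfy $\mu<1<L\le d$. Define
$$B=A\circ A-I,\qquad \rho=\|B\|,\qquad \varphi=\mathbf 1^TB\mathbf 1,\qquad b=\mathbf 1+B\mathbf 1 .$$
Then $b_j=\|A\mathbf e_j\|^2$ and $d+\varphi=\|A\|_F^2\le d^2$. Since $B$ is symmetric with nonnegative entries, $\rho$ is its largest eigenvalue. Further, let
$$\alpha=p\gamma,\qquad\beta=q(1-\gamma),\qquad\delta=1-\beta=p+q\gamma,\qquad r=\alpha\mu/\delta .$$
Note that $r\le\min(p,\gamma)$ and $\delta\ge\max(p,\gamma)$. Stability will be decided by
$$\Lambda=\underbrace{\gamma d+\frac{q\gamma^2\varphi}{\delta}}_{\Lambda_1}+\underbrace{\frac{q\gamma^2\rho}{\delta^2}}_{\Lambda_2}.\tag{5}$$
We shall use the identity $\delta\Lambda_1=\alpha d+q\gamma^2(d+\varphi)$.

Under (A1), $\hat g_n(i)=\langle\Delta_n^i,Ay_n^i\rangle/\Delta_n^i(i)$ for every $c$. Let $\Pi_i$ be the projection that sets coordinate $i$ to zero. Then
$$\bar g_n(i)=(Ay_n^i)(i),\qquad \mathbb E\,\xi_n(i)^2=\mathbb E\|\Pi_iAy_n^i\|^2.\tag{6}$$
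By (3), the pair $(m,z)$ follows a forced heavy-ball recursion:
$$z_{n+1}(i)=\beta z_n(i)-\gamma(Am_n)(i)-\gamma\xi_n(i)-\gamma\sum_{j\ne i}A_{ij}\zeta_n^i(j).$$

Put $\chi_n(i)=\sum_{j\ne i}A_{ij}\eta_n^i(j)$. The variables $\xi_n(i)$ and $\chi_n(i)$ are pairwise uncorrelated, and
$$[\chi(i)]=\sum_{j\neq i}B_{ij}[\eta^i(j)].\tag{7}$$

We solve the recursion with formal power series, writing $\tilde u=\sum_{n\ge0}u_nt^n$. Define
$$Q_\lambda=(1-t)(1-\beta t)+\alpha\lambda t,\qquad G_\lambda=\frac{t(1-t)}{Q_\lambda},\qquad H_\lambda=\frac{\lambda t}{Q_\lambda},$$
together with $G^q_\lambda=G_\lambda/(1-qt)$ and $H^q_\lambda=H_\lambda/(1-qt)$. Substituting $A$ for $\lambda$ gives symmetric matrices of power series. Using $(1-t)\tilde m=x_0+p\tilde z$ and (4), we obtain
$$\begin{aligned}\tilde z&=-\gamma H_Ax_0-\gamma G_A\tilde\xi-\gamma G_A^q\tilde\chi,\\ A\tilde m&=(1-\beta t)t^{-1}H_Ax_0-\alpha H_A\tilde\xi-\alpha H_A^q\tilde\chi.\end{aligned}\tag{8}$$

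For $f=\sum f_kt^k$, let $|f|_\omega^2=\sum f_k^2\omega^{2k}$. We need three elementary facts.

**(F1)** Suppose a scalar sequence $o$ equals its mean plus a sum of convolutions $f^s*u^s$, where all the $u_n^s$ are centered and pairwise uncorrelated. Expanding the square gives $[o]\le[\mathbb Eo]+\sum_s|f^s|_\omega^2[u^s]$, with equality when $T=\infty$.

**(F2)** Let $\nu_i$ be the spectral measure of $A$ at $\mathbf e_i$. It is a probability measure with mean $A_{ii}=1$. We have $(f_A)_{ii}=\int f_\lambda\,d\nu_i$ and $\sum_j|(f_A)_{ji}|_\omega^2=\int|f_\lambda|_\omega^2\,d\nu_i$.

**(F3)** Let $a=\alpha\lambda$. If $0<a<2+2\beta$, the standard variance formulas for a second-order autoregression give
$$\Big|\frac1{Q_\lambda}\Big|_1^2=\frac{1+\beta}{\delta a(2+2\beta-a)},\qquad\Big|\frac{1-t}{Q_\lambda}\Big|_1^2=\frac2{\delta(2+2\beta-a)}.$$
If $a\ge2+2\beta$, then $Q_\lambda$ has a zero in $[-1,0)$ and both quantities are infinite.

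The next two propositions bound the responses in (8) from above and from below.

**Proposition 2.** *Let $\alpha L\le1$ and $\omega=1+r/10$. For every $\lambda\in[\mu,L]$,*
$$|G_\lambda|_\omega^2\lesssim\frac1\delta,\qquad|G^q_\lambda|_\omega^2\lesssim\frac1{p\delta^2},\qquad|H_\lambda|_\omega^2\lesssim\frac\lambda{\alpha\delta},\qquad|H^q_\lambda|_\omega^2\lesssim\frac\lambda{p^2\alpha\delta}.$$

*Proof.* Write $Q=Q_\lambda=(1-\theta_1t)(1-\theta_2t)$. Then $\theta_1\theta_2=\beta$, $(1-\theta_1)(1-\theta_2)=a\in(0,1]$ and $\theta_1+\theta_2\ge0$.

If the $\theta_k$ are not real, then $|\theta_k|=\sqrt\beta\le1-\delta/2$. If they are real, they lie in $[0,1)$ and hence in $[\beta,1)$, so that $1-\theta_k\ge a/\delta\ge r$. In both cases $|\theta_k|\le1-r/2$, and $|Q|\ge r\delta/4$ on the unit circle. It follows that, for $|t|=1$,
$$|Q(\omega t)|\ge(4/5)^2|Q(t)|,\qquad|1-\omega t|\le|1-t|+r.\tag{9}$$
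All four series converge on the circle of radius $\omega$. Parseval's identity, (9), (F3) and the inequality $r^2\le a$ give the bounds for $G_\lambda$ and $H_\lambda$.

Next, let $t=e^{\mathrm is}$ with $|s|\le\pi$. Then
$$Q(t)/t=a-(1+\beta)(1-\cos s)-\mathrm i\,\delta\sin s .$$
For $|s|\le2\pi/3$ the imaginary part has modulus at least $\delta|1-t|/2$. For the remaining $s$ the real part is at most $-1/2$. Hence $|1-t|/|Q(t)|\le4/\delta$. Together with (9) and $|Q|\ge r\delta/4$, this shows that $|G_\lambda|\lesssim1/\delta$ pointwise on the circle of radius $\omega$.

Finally, $q\omega\le1-p/2$. On that circle, $1/(1-qt)$ therefore has mean square $O(1/p)$ and maximum modulus $O(1/p)$. These two estimates give the bounds for $G^q_\lambda$ and $H^q_\lambda$, respectively. ∎

**Proposition 3.** *For every $\gamma\in(0,1]$, every $i$, and every $\omega<1$ sufficiently close to $1$,*
$$|(G_A)_{ii}|_\omega^2\gtrsim\frac1\delta,\qquad|(G_A^q)_{ii}|_\omega^2\gtrsim\frac1{p\delta^2},\qquad\sum_j|(H_A)_{ji}|_\omega^2\gtrsim\frac1{\alpha\delta}.$$

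*Proof.* By monotone convergence it is enough to treat $\omega=1$, allowing infinite values. By (F3), $|H_\lambda|_1^2\ge\lambda/(2\alpha\delta)$. The third bound then follows from (F2).

If $|f|_1<\infty$, the Cauchy–Schwarz inequality gives $|tf|_1^2\ge u\,f(1-u)^2$ for $0<u\le1$. At $t=1-u$, the function $\lambda\mapsto1/Q_\lambda(t)$ is positive and convex. Moreover
$$Q_1(t)=(1-qt)\big(1-(1-\gamma)t\big)\le(u+p)(u+\gamma).$$
Since $\nu_i$ has mean one, Jensen's inequality yields
$$\big((1-t)Q_A^{-1}\big)_{ii}\ge\frac u{(u+p)(u+\gamma)} .$$
The choice $u=\delta$ gives $|(G_A)_{ii}|_1^2\ge1/(16\delta)$. The choice $u=p$, for which $1-qt\le2p$, gives $|(G_A^q)_{ii}|_1^2\ge1/(64p\delta^2)$. ∎

### 4.2 Stability Theorem

**Theorem 1.** *There are universal constants $\varepsilon_0,C_0>0$ with the following property. Assume (A1) and (A2), and let $p,\gamma\in(0,1]$ and $c>0$.*

*(i) If $\Lambda\le\varepsilon_0$, then $x_n\to0$ almost surely and*
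$$\mathbb E\|x_n\|^2\lesssim(d/r)^3(1-r/6)^n\|x_0\|^2 .$$

*(ii) If $\Lambda\ge C_0$, then $\limsup_n(\mathbb E\|x_n\|^2)^{1/n}>1$ for every $x_0\ne0$.*

*(iii) In all cases, $\mathcal R(\gamma)\le4r$.*

*Proof.* Throughout, write $Z_j=[z(j)]$ and $s_i=[\xi(i)]$.

**Part (i).** We take $\varepsilon_0\le1$, so that $\alpha L\le\gamma d\le1$. Let $\omega=1+r/10$ and $T<\infty$. Propositions 1(i) and 2 apply. Put $S=\max_is_i$ and $K=d\|x_0\|^2/(\alpha\delta)$. By (8) and Proposition 2, both $[\mathbb Ez]$ and $[A\,\mathbb Em]$ are $O(K)$.

We first bound $Z$ in terms of $S$. By (7), $[\chi(i)]\lesssim pq(BZ)_i$. The matrix with entries $|(G^q_A)_{ji}|_\omega^2$ is symmetric, and by (F2) its row sums are $O(1/(p\delta^2))$. Applying (F1) to the first line of (8) therefore gives the entrywise inequality
$$Z\le\ell\mathbf 1+\kappa PBZ,\qquad\ell=C\Big(K+\frac{\gamma^2S}\delta\Big),\qquad\kappa=\frac{Cq\gamma^2}{\delta^2}.\tag{10}$$
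Here $C$ is universal, $P$ has nonnegative entries, and $\|P\|\le1$. For small $\varepsilon_0$ we have $\kappa\rho\le1/2$.

Taking Euclidean norms in (10), before and after multiplying by $B$, gives $\|Z\|\le2\ell\sqrt d$ and $\|BZ\|\le2\ell\|B\mathbf 1\|$. By the Schur product theorem $I+B\succeq0$. Hence $(\rho I-B)(I+B)\succeq0$, which implies $\|B\mathbf 1\|^2\le\rho(d+\varphi)$. Using (10) again,
$$\mathbf 1^TBZ\le\ell\varphi+\kappa\|B\mathbf 1\|\,\|BZ\|\le\ell\varphi+\ell(d+\varphi).$$
Since $\mathbf 1^TZ\le2\ell d$, we conclude that
$$b^TZ\le3\ell(d+\varphi).\tag{11}$$

Next, apply (F1), (F2) and Proposition 2 to the second line of (8):
$$[Am]\lesssim K+\frac\alpha\delta\sum_i\Big(s_i+\frac{[\chi(i)]}{p^2}\Big)\lesssim K+\frac{\alpha d}\delta S+q\,b^TZ .$$
The last step used $\alpha\le p\delta$. Let $X=[Am]+q\,b^TZ$. With (11), we get $X\lesssim d^2K+\Lambda_1S$.

On the other hand, (3), (6) and Proposition 1(i) give
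$$s_i\le3[Am]+3\sum_{j\ne i}b_j[\zeta^i(j)]+3q^2b_iZ_i\lesssim X.$$
Thus $X\lesssim d^2K+\Lambda_1X$. Since $X$ is finite, a small enough $\varepsilon_0$ gives $X\lesssim d^2K$, uniformly in $T$.

Finally, $[x]\le2X/\mu^2$, $\alpha\delta\mu^2\ge r^3$ and $\omega^{-2}\le1-r/6$. This proves the stated bound. Almost sure convergence follows from $\sum_n\mathbb E\|x_n\|^2<\infty$.

**Part (ii).** Suppose that the limit superior is at most $1$ for some $x_0\ne0$. We show that $\Lambda\lesssim1$.

Let $T=\infty$, and choose $\omega<1$ so that Propositions 1(ii) and 3 apply. Then $[x]<\infty$. Since $m_n=qm_{n-1}+px_n$, the quantities $[m]$ and $[z]$ are finite. By Proposition 1(i) and (6), so are all $[\zeta^i]$ and $s_i$. Also $s_i\ge\|\Pi_iAx_0\|^2$, so $s_i=0$ for at most one $i$.

We use the equality in (F1) and discard nonnegative terms. By (7), (8) and Propositions 1(ii) and 3,
$$Z_i\gtrsim\frac{\gamma^2}\delta s_i+\frac{q\gamma^2}{\delta^2}(BZ)_i,\qquad[Am]\gtrsim\frac\alpha\delta\sum_is_i.\tag{12}$$

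Let $v\ge0$ be an eigenvector of $B$ for $\rho>0$. As $B$ has zero diagonal, $v$ has at least two positive entries. Therefore $v^TZ>0$. Pairing the first inequality in (12) with $v$ gives $\Lambda_2\lesssim1$.

It remains to bound $\Lambda_1$. Since $\Lambda_1\le d+\varphi\le d^2$, we may assume that $\epsilon=d^{-1/2}$ is below a suitable universal constant. Introduce the probability weights
$$\pi_i=\frac{\alpha+q\gamma^2b_i}{\delta\Lambda_1}.$$
They form a mixture of the weights $1/d$ and $b_i/\|A\|_F^2$. We have $b_i=(A^2)_{ii}\le L\le\|A\|_F$ and $\|A\|_F\ge\sqrt d$. Hence $\pi_i\le\epsilon$ for every $i$.

For a family of sequences $U=(U^i)$, let $\|U\|_\pi^2=\sum_i\pi_i[U^i]$, with the associated inner product. By (3) and (6),
$$\bar s:=\sum_i\pi_is_i=\|U+V+W\|_\pi^2,$$
where $U^i=\Pi_iAm$, $V^i=\Pi_iA\zeta^i$ and $W^i=qz(i)\Pi_iA\mathbf e_i$. These three terms are correlated, so we must exclude cancellation among them.

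The bound $\pi_i\le\epsilon$ gives $\|U\|_\pi^2\ge(1-\epsilon)[Am]$ and $\|W\|_\pi^2\le\epsilon q\,b^TZ$. Because different links are uncorrelated, Proposition 1(ii) gives
$$\|V\|_\pi^2=\sum_j\sum_{i\ne j}\pi_i(b_j-A_{ij}^2)[\zeta^i(j)]\ge\frac{1-2\epsilon}{12}\,q\,b^TZ.$$
For the same reason, $[\sum_i\pi_iV^i]=\sum_i\pi_i^2[V^i]\le\epsilon\|V\|_\pi^2$. Since $\Pi_iV^i=V^i$, the number $\langle U,V\rangle_\pi$ is the weighted inner product of the single sequence $Am$ with $\sum_i\pi_iV^i$. Therefore
$$2|\langle U,V\rangle_\pi|\le\sqrt\epsilon\,\big([Am]+\|V\|_\pi^2\big).$$

For small $\epsilon$, these estimates and (12) imply
$$\bar s\ge\tfrac12\|U+V\|_\pi^2-\|W\|_\pi^2\gtrsim[Am]+q\,b^TZ\gtrsim\sum_i\frac{\alpha+q\gamma^2b_i}\delta s_i=\Lambda_1\bar s .$$
Since $0<\bar s<\infty$, we obtain $\Lambda_1\lesssim1$.

**Part (iii).** We may assume $r<1/2$. Let $x_0$ be an eigenvector of $A$ for $\mu$. By (8) and $(1-qt)\tilde m=qx_0+p\tilde x$,
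$$p\,\mathbb E\tilde x=\Big(\frac{(1-qt)(1-\beta t)}{Q_\mu(t)}-q\Big)x_0 .$$
The factor $1-\beta t$ has no zero in common with $Q_\mu$, by the definition of $Q_\mu$. Neither does $1-qt$, because it divides $Q_1$ and $Q_\mu=Q_1-\alpha(1-\mu)t$ with $\mu<1$.

Write $Q_\mu=(1-\theta_1t)(1-\theta_2t)$ with $|\theta_2|\le\sqrt\beta\le1-\delta/2$. Then $|1-\theta_1|=\alpha\mu/|1-\theta_2|\le2r$. The series $\mathbb E\tilde x$ has a pole at $1/\theta_1$. Hence $\limsup_n\|\mathbb Ex_n\|^{2/n}\ge(1-2r)^2\ge1-4r$. ∎

### 4.3 Rate Theorem

**Theorem 2.** *Assume (A1) and (A2). For every $p\in(0,1]$ and $c>0$,*
$$\sup_{0<\gamma\le1}\mathcal R(\gamma)\asymp\frac\mu\Gamma,\qquad\text{where}\quad\Gamma=d+\frac{\|A\|_F}{\sqrt p}+\frac{\|A\circ A\|^{1/2}}p .$$
*This order is attained at $\gamma=\varepsilon_0/(3\Gamma)$.*

*Proof.* For the stated step-size we have $\gamma\le p\le\delta\le2p$ and $\Lambda\le\varepsilon_0$. Theorem 1(i) gives $\mathcal R(\gamma)\ge\gamma\mu/12$.

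Conversely, suppose $\mathcal R(\gamma)>0$. Then $\Lambda<C_0$ by Theorem 1(ii). The number $u=\alpha/\delta$ therefore satisfies
$$u\le p,\qquad ud\le C_0,\qquad qu^2\varphi\le C_0p,\qquad qu^2\rho\le C_0p^2 .$$
Recall that $\|A\|_F^2=d+\varphi$ and $\|A\circ A\|=1+\rho\le d$. If $q\ge1/2$, the four inequalities give $u\Gamma\lesssim1$. If $q<1/2$, then $\Gamma\lesssim d$ and the same conclusion holds. By Theorem 1(iii), $\mathcal R(\gamma)\le4\mu u\lesssim\mu/\Gamma$. ∎

**Remark 1.** Other perturbations of Spall's type cannot improve this rate. Let the components of $\Delta$ be i.i.d. and symmetric, with finite second and inverse second moments. The mean in (6) is unchanged, and the variance is multiplied by $\mathbb E\Delta(1)^2\,\mathbb E\Delta(1)^{-2}\ge1$. The proofs of Theorem 1(ii) and (iii) apply unchanged.

**Remark 2.** If the agents use exact partial derivatives, then $\xi=0$. The proof of Theorem 1(i), with $S=0$, then needs only $\alpha L\le1$ and $\Lambda_2\le\varepsilon_0$.

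## 5. EXAMPLES

### 5.1 Example 1: A Strongly Coupled System

Let $A=\frac12(I+\mathbf 1\mathbf 1^T)$. Then $\mu=1/2$, $\varphi=d(d-1)/4$ and $\rho=(d-1)/4$. The optimal iteration count is of order
$$\frac d{\sqrt p}+\frac{\sqrt d}p .$$
No matrix satisfying (A1) and (A2) has $\Gamma$ of larger order. For large $d$, Theorem 1 places the stability threshold at
$$\gamma\asymp\min\{\sqrt p/d,\ p/\sqrt d\}.\tag{13}$$
Indeed, $\Lambda\lesssim\gamma d+(\gamma d)^2$ when $p>1/2$. When $p\le1/2$, every $\gamma\ge p$ has $\Lambda_2\gtrsim d$, and every $\gamma\le p$ has $\delta\asymp p$.

Now take $p=d^{-1/2}$. Over perfect links, DSPG needs order $d$ iterations. Over the lossy links, exact partial derivatives need $O(d)$ iterations, by Remark 2. *DSPG over the lossy links needs order $d^{5/4}$ iterations.*

The reason is the loop in the proof of Theorem 1(ii). Perturbation noise moves each coordinate, and erasures turn this motion into disagreement between the stored vectors. By (6), the disagreement raises the perturbation noise of every agent. The expected iterates do not reveal this, since by Proposition 2 they converge for all $\gamma\le1/d$ and all $p$.

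### 5.2 Example 2: Stability at Every Loss Rate

Let $A=I+\epsilon d^{-1/2}(\mathbf 1\mathbf 1^T-I)$ and $\gamma=\epsilon/d$, where $\epsilon=\varepsilon_0/3$. Then $\varphi\le\epsilon^2d$ and $\rho\le\epsilon^2$. Since $\gamma\le\delta$, we have $\Lambda\le\varepsilon_0$ for every $p>0$. One step-size thus works at all loss rates.

The classical condition for convergence under arbitrary delays [11] asks that the entrywise absolute value of $A-I$ have spectral radius below one. Here that radius grows like $\sqrt d$. Under independent erasures, the entrywise square takes its place in (5).

## 6. DSPG AND NON-QUADRATIC OBJECTIVES

A cost that is sublinear in the mean delay is also possible beyond quadratics. Write $\|u\|_A^2=u^TAu$. In place of (A1) and (A2) we assume:

**(A)** $F$ is differentiable, and there are $\mu>0$ and a positive definite matrix $A$ with unit diagonal such that, for all $u,v$,
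$$\tfrac\mu2\|u-v\|^2\le F(u)-F(v)-\langle\nabla F(v),u-v\rangle\le\tfrac12\|u-v\|_A^2 .$$

In particular $\mu\le1$. It is standard that (A) implies $\|\nabla F(u)-\nabla F(v)\|_{A^{-1}}\le\|u-v\|_A$. Hence
$$|\partial_iF(u)-\partial_iF(v)|\le\|u-v\|_A,\qquad\|\nabla F(u)-\nabla F(v)\|^2\le d\|u-v\|_A^2.\tag{14}$$
The proof below uses the Moreau envelope as a Lyapunov function, following [12] and, for momentum methods, [13].

**Theorem 3.** *There is a universal $\varepsilon_1>0$ such that, under (A) and $\gamma\le\varepsilon_1\min\{p^{2/3}/d,\ p/\sqrt d\}$,*
$$\mathbb E\|x_n\|^2\lesssim\frac1{\gamma\mu^2}\Big(\big(1-\tfrac{\gamma\mu}{28}\big)^nF(x_0)+\frac{c^2d^3}\mu\Big).$$

*Proof.* Take $\varepsilon_1\le1/2$ and put $h=\gamma/p\le1$. Split $z=u+v$, where $u_0=v_0=0$ and
$$u_{n+1}=qu_n-\gamma\xi_n,\qquad v_{n+1}=qv_n-\gamma\bar g_n .$$
Let $w_n=m_n+qu_n=x_n-qv_n$. Then
$$w_{n+1}=w_n+pv_{n+1}-\gamma\xi_n,\qquad x_{n+1}=w_n+v_{n+1}-\gamma\xi_n .$$
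Put $a_n=\bar g_n-\nabla F(w_n)$, $k_n=\|v_n\|^2/(2h)$ and $e_n=\gamma\|a_n\|^2+\gamma^2\|\xi_n\|^2$. Each of $\xi_n$, $u_n$ and $\zeta_n^i$ has centered, uncorrelated coordinates. Its mean squared $A$-norm therefore equals its mean squared Euclidean norm.

*Step 1: the objective.* The recursion for $v$ and Young's inequality give
$$p\langle\bar g_n,v_{n+1}\rangle\le qk_n-(1+p)k_{n+1},\qquad p|\langle a_n,v_{n+1}\rangle|\le\tfrac p2k_{n+1}+\gamma\|a_n\|^2.$$
Also $\frac12\|pv_{n+1}\|_A^2\le p\gamma d\,k_{n+1}\le\frac p2k_{n+1}$. Since $\xi_n$ is conditionally centered, (A) yields
$$\mathbb E\big(F(w_{n+1})+k_{n+1}\big)\le\mathbb E\big(F(w_n)+k_n-pk_n+e_n\big).\tag{15}$$

*Step 2: the envelope.* Let $M(x)=\min_y\{F(y)+\|x-y\|^2/(2h)\}$, with minimizer $\bar x$. The function $M$ is nonnegative and convex, with gradient $(x-\bar x)/h=\nabla F(\bar x)$. Translating $x$ and $\bar x$ together shows that $M$ satisfies the upper bound in (A).

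Let $D=F-M$. Testing the minimum with a gradient step, and with $y=w/(1+h\mu)$, gives
$$D(w)\ge\frac{h\|\nabla F(w)\|^2}{2(1+hd)},\qquad D(w)\ge\frac{h\mu}2F(w).\tag{16}$$
Testing $M(w_n+v_{n+1})$ with $y=\bar x_n$ gives
$$M(w_n+v_{n+1})\le M(x_n)-p\langle w_n-\bar x_n,\bar g_n\rangle+k_{n+1}-q^2k_n .$$
Let $\ell=\|x_n-\bar x_n\|$. By convexity, $\langle w_n-\bar x_n,\nabla F(w_n)\rangle\ge F(w_n)-F(\bar x_n)$ and $M(x_n)\le M(w_n)+\ell\|v_n\|/h$. Therefore
$$\begin{aligned}\langle w_n-\bar x_n,\bar g_n\rangle&\ge D(w_n)+\frac{\ell^2}{2h}-\frac{\ell\|v_n\|}h-(\ell+\|v_n\|)\|a_n\|\\&\ge D(w_n)-3k_n-\tfrac32h\|a_n\|^2 .\end{aligned}$$
Accounting for the centered term $\gamma\xi_n$, we obtain
$$\mathbb E\big(M(x_{n+1})-k_{n+1}\big)\le\mathbb E\big(M(x_n)-k_n-pD(w_n)+5pk_n+\tfrac32e_n\big).\tag{17}$$

*Step 3: summation.* Let $\mathcal V_n=6F(w_n)+M(x_n)+5k_n$. Adding six times (15) to (17) gives
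$$\mathbb E\mathcal V_{n+1}\le\mathbb E\big(\mathcal V_n-p(D(w_n)+k_n)+8e_n\big).$$
Since $M(x_n)\le F(w_n)+k_n$, (16) implies $\mathcal V_n\le14(D(w_n)+k_n)/(h\mu)$.

Take $\omega^{-2}=1-\gamma\mu/28$ and $T<\infty$. Define
$$J=\frac1h\sum_{n=0}^T\omega^{2n}\,\mathbb E\big(D(w_n)+k_n\big),\qquad S=\max_i[\xi(i)],\qquad\Omega=\sum_{n=0}^T\omega^{2n}.$$
Half of the decrease in $\mathcal V_n$ pays for the weights. Summing, and using (16), we get
$$J\lesssim F(x_0)/\gamma+[a]+\gamma dS,\qquad[v]\le2h^2J,\qquad[\nabla F(w)]\le2(1+hd)J.\tag{18}$$

*Step 4: the errors.* By (A), $\hat g_n(i)$ differs from $\langle\Delta_n^i,\nabla F(y_n^i)\rangle/\Delta_n^i(i)$ by at most $c\|\Delta_n^i\|_A^2/4$. This bound has second moment at most $c^2d^2$.

By (3), $y^i-w=\zeta^i+qz(i)\mathbf e_i-qu$. Proposition 1(i) then gives $[A^{1/2}(y^i-w)]\lesssim[u]+[v]$, and (F1) gives $[u]\lesssim\gamma hdS$. Put $Y=d([u]+[v])+c^2d^3\Omega$. From (14) and (18),
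$$[a]\lesssim Y,\qquad S\lesssim(1+hd)(J+Y),\qquad Y\lesssim\gamma hd^2S+h^2dJ+c^2d^3\Omega .$$
Substituting into (18),
$$J+Y\lesssim F(x_0)/\gamma+c^2d^3\Omega+\big(\gamma d(1+hd)^2+h^2d\big)(J+Y).$$
The step-size condition makes the last coefficient at most $5\varepsilon_1$. For small $\varepsilon_1$ we conclude that $J\lesssim F(x_0)/\gamma+c^2d^3\Omega$.

Finally, strong convexity and (16) give $\omega^{2T}\mathbb E\|x_T\|^2\le8J/\mu^2$, while $\omega^{-2T}\Omega\le28/(\gamma\mu)$. ∎

Example 1 satisfies (A). By (13), the step-size condition of Theorem 3 is therefore optimal up to a constant for large $d$ and $p\le d^{-3/2}$. For larger $p$ we do not obtain matching bounds on this class. The gap is at most a factor of order $d^{1/6}$.

## 7. CONCLUSIONS AND FUTURE WORKS

For a common normalized quadratic over independent erasure links, we determined the mean-square stability criterion and the best constant step-size rate of DSPG, up to universal constants. The iteration count has one term for the perturbations, one for the erasures, and one for the feedback between them. No choice of the sensitivity parameter changes these terms.

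Several questions remain. We do not know whether the exponent $2/3$ in Theorem 3 can be lowered to $1/2$, or whether almost sure stability has the same threshold as mean-square stability. Upper bounds for agent-dependent objectives, and lower bounds for time-varying step-sizes, are also left open.

## References

[1] A. Ramaswamy. DSPG: Decentralized simultaneous perturbations gradient descent scheme. arXiv:1903.07050, 2019.

[2] J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control*, 37(3), 1992.

[3] A. Redder, A. Ramaswamy and H. Karl. Stability and convergence of distributed stochastic approximations with large unbounded stochastic information delays. arXiv:2305.07091, 2023.

[4] M. Song, L. Zhang, B. Li, N. He, M. Muehlebach and S. Oh. Zeroth-order optimization at the edge of stability. arXiv:2604.14669, 2026.

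[5] Y. Arjevani, O. Shamir and N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. *ALT*, 2020.

[6] S. U. Stich, A. Mohtashami and M. Jaggi. Critical parameters for scalable distributed learning with large batches and asynchronous updates. *AISTATS*, 2021.

[7] P. Behmandpoor, M. Moonen and P. Patrinos. Asynchronous message-passing and zeroth-order optimization based distributed learning with a use-case in resource allocation in communication networks. arXiv:2311.04604, 2023.

[8] Y. K. Cheung, R. Cole and Y. Tao. Fully asynchronous stochastic coordinate descent: A tight lower bound on the parallelism achieving linear speedup. arXiv:1811.03254, 2018.

[9] I. Mitliagkas, C. Zhang, S. Hadjis and C. Ré. Asynchrony begets momentum, with an application to deep learning. *Allerton Conference*, 2016.

[10] N. Elia. Remote stabilization over fading channels. *Systems & Control Letters*, 54(3), 2005.

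[11] D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra and its Applications*, 2, 1969.

[12] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1), 2019.

[13] V. V. Mai and M. Johansson. Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. *ICML*, 2020.
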